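# Closing the Algorithmic Gap in Fourier Compressed Sensing with Markov or Hidden Markov Signal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the gap between message passing and Bayes-optimal estimation in Fourier compressed sensing can be closed through the choice of the sampled frequencies. Frequencies are sampled in short runs, with a prescribed density, and the signal is padded with a small fraction of zeros. A turbo decoder of complexity $O(n\log n)$ then approaches the minimum mean square error (MMSE) at every noise level outside a countable set. It also does at least as well as the best estimator, of any complexity, for independent sampling with the same density. The result covers aperiodic Markov and hidden Markov priors, and factors of i.i.d. fields with bounded spectral density in any dimension. For a sparse hidden Markov prior, it gives stable recovery from Fourier samples at every rate above the fraction of nonzero entries.

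## I. Introduction

In Fourier compressed sensing, a signal with $n$ entries is estimated from noisy values of some of its Fourier coefficients. In applications such as magnetic resonance imaging, the instrument fixes the basis. The designer chooses only the set of sampled frequencies, called the mask.

Truong [1] studied the linear model with Markov and hidden Markov priors by the replica method, and raised the question whether algorithms such as Turbo AMP [2] are optimal. The general obstacle is that state evolution can have several fixed points. Message passing stops at the worst one, whereas the posterior mean corresponds to the one of least free energy. The known remedy, spatial coupling, gives the measurement matrix a band structure, which a Fourier instrument does not allow.

This paper shows that the mask alone can supply the coupling. A run of $m$ adjacent frequencies resolves about $1/m$ of the field of view. A mask made of such runs therefore couples nearby regions of the signal, although every measurement involves every entry. A decoding wave can then start from a strip of zeros and cross the signal.

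### A. Related Work

For i.i.d. priors and Gaussian matrices, the replica formula was proved in [3], [4]. The expressions in [1] use a single-symbol channel whose state is the previous symbol. The equivalent channel below is different: it acts on the whole process, and its noise is colored.

Spatial coupling was brought to compressed sensing in [5], [6]. Donoho, Javanmard and Montanari [7] proved that it reaches the information dimension with Gaussian band matrices, and Takeuchi [8] treated orthogonally invariant blocks. Javanmard and Montanari [9] proposed time–frequency measurements, and Barbier, Schülke and Krzakala [10] built coupled matrices from Fourier or Hadamard blocks. Both give numerical evidence, and neither scheme samples a single Fourier transform of the signal.

For independent masks, Tulino, Caire, Verdú and Shamai [11] conjectured that their replica formula for i.i.d. sparse signals applies to the DFT. The binary relative entropy in (3) already appears in their work. The iteration used here is expectation-consistent inference [12], also known as turbo compressed sensing [13] or VAMP [14]. Colored state evolution for variable-density masks was observed by Millard et al. [15]. State evolution for structured matrices is studied in [16], and for non-separable denoisers in [17], [18]. I know of no earlier proof that a mask removes the algorithmic gap.

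The proof of threshold saturation below adapts the shift argument of [19], [20]. The use of a coupled system to evaluate an uncoupled one follows [4].

### B. Main Contributions

- A turbo decoder with a Markov mask attains the error given by the global minimum of the free energy (Theorem 1). No assumption is made on the number of fixed points.
- No estimator does better, with either the Markov mask or an independent mask (Theorem 2 and Corollary 3).
- For the sparse hidden Markov prior of [1], [2], the decoder is stable at every rate above the information-theoretic threshold (Corollary 4).

Two steps carry the proof. First, the linear half of the decoder is described by the self-energy of a random operator. This self-energy is continuous in position, which prevents the decoding wave from being pinned. Second, state evolution follows from a short lemma on products of delocalized matrices.

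The results are asymptotic and assume a known prior. They give no numerical bounds on the required run length or number of iterations.

### C. Paper Organization

Section II defines the model, and Section III states the results. Section IV treats two priors from [1]. Section V contains the proofs, using facts about Gaussian channels from Appendix A and the state evolution proved in Appendix B.

### D. Notation

Logarithms are natural, and $D(p\|\theta)$ is the binary relative entropy. Let $\mathbb T=\mathbb R/\mathbb Z$ and $n=N^d$. A site $u\in\mathbb Z_N^d$ has position $x=u_1/N\in\mathbb T$. Unmarked integrals are over frequencies $\omega\in\mathbb T^d$. Gains and spectral densities are even in $\omega$, and inequalities between them hold almost everywhere. The output of a filter with frequency response $h$ is written $h\star X$.

For a positive semidefinite matrix $M$, put $I_X(M)=I(X;M^{1/2}X+W)$ with $W$ standard Gaussian.

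## II. Problem Setting

We observe
$$\mathbf Y=M^{1/2}\mathbf X+\mathbf W,\qquad M=s\Pi .\tag{1}$$
Here $s>0$, $\mathbf W$ is standard Gaussian, and $\Pi$ is the orthogonal projection onto the sampled frequencies of $\mathbb Z_N^d$. This is equivalent to observing those Fourier coefficients in Gaussian noise. The assumptions are as follows.

1. *Signal prior.* $X=(X_u)_{u\in\mathbb Z^d}$ is a centered real field with bounded spectral density $f$. It is a factor of i.i.d., that is, a measurable translation-equivariant function of an i.i.d. Gaussian field.
2. *Guard.* $\mathbf X_u=X_u$ if $0\le x<1-\epsilon$, and $\mathbf X_u=0$ otherwise.
3. *Density.* $p:\mathbb T^d\to(0,1)$ is continuous and even.
4. *Markov mask.* Let $(U(\xi))_{\xi\in\mathbb R}$ be the stationary process that takes a fresh uniform value in $[0,1]$ at each point of a unit-rate Poisson process. A frequency $k$, with $|k_1|\le N/2$, is sampled if and only if
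$$U(|k_1|/m)\le p(k/N).$$

The mask is known to the decoder. Errors and mutual informations are averaged over it. Each frequency is sampled with probability $p(k/N)$, and the run parameter $m$ stays fixed as $N\to\infty$. If $d=2$ and $p$ depends only on $\omega_1$, the mask consists of whole lines, as in Cartesian MRI.

For comparison, the *independent mask* samples the pairs $\{k,-k\}$ independently with the same probabilities.

Assumption 1 holds, after centering, for every stationary irreducible aperiodic finite Markov chain, by coupling from the past [21]. It also holds for hidden Markov models over such chains with square-integrable emissions, and for stationary Gauss–Markov processes. Periodic chains are not covered.

### A. Posterior Mean Estimation

For a bounded gain $\eta(\omega)\ge0$, consider the channel $Y^\eta=\sqrt\eta\star X+W$ on $\mathbb Z^d$. Let $v_\eta\le f$ be the spectral density of $X-\mathbb E[X|Y^\eta]$. Define
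$$\mathcal G(\eta)=\frac1{v_\eta}-\eta,\qquad i(\eta)=\lim_{N\to\infty}\frac1n I_X(T_N(\eta)),\tag{2}$$
where $T_N(\eta)$ is the Toeplitz matrix with symbol $\eta$ on a box of side $N$. The limit exists by Lemma 5.

### B. Free Energy

For $t\ge0$, and for negative $t$ near zero, let
$$\Phi(t)=\inf_{a}\Big\{i(a+t)+\frac12\int D\big(p\,\|\,a/s\big)\Big\}.\tag{3}$$
The infimum is over measurable $a$ with $\max(0,-t)<a\le sp$. The parameter $t\geq 0$ corresponds to the auxiliary model $M=tI+s\Pi$. The function $\Phi$ is concave (Section V-A). Put
$$\overline{\mathcal E}=2\Phi'(0-),\qquad \underline{\mathcal E}=2\Phi'(0+).$$

### C. Turbo Decoders

A *turbo decoder* starts from $q_u=\chi(x)G'_u$, where $G'$ is white Gaussian noise generated by the decoder. It repeats the steps
$$r=q+\Lambda CM^{1/2}(\mathbf Y-M^{1/2}q),\qquad q_u=g\big(x,(r_{u+j})_{j\in J}\big)+\chi(x)G'_u,\tag{4}$$
and outputs the last $q$. Here $\Lambda$ and $\Gamma$ are banded matrices, $C$ is a polynomial in $\Gamma+M$, $J$ is a finite window, and $g$ is Lipschitz in $r$. The decoder may first add to $\mathbf Y$ the measurements of a Gaussian dither of its own.

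The ingredients may change between iterations. They, and the number of iterations, do not depend on $N$. The cost is thus $O(n\log n)$.

## III. Main Results

### A. Performance of the Decoder

**Theorem 1.** For all $s,\delta>0$ and $\epsilon\in(0,1)$ there is $m_0$ such that, for every $m\ge m_0$, some turbo decoder for the Markov mask satisfies
$$\limsup_{N\to\infty}\frac1n\mathbb E\|\hat{\mathbf X}-\mathbf X\|^2\le\overline{\mathcal E}+\delta .$$

### B. Optimality

**Theorem 2.**

(a) For the Markov mask, let $N\to\infty$, then $m\to\infty$, then $\epsilon\to0$. The iterated upper and lower limits of $n^{-1}I(\mathbf X;\mathbf Y|\Pi)$ equal $\Phi(0)$. The iterated lower limit of the MMSE per site is at least $\underline{\mathcal E}$.

(b) The same conclusions hold, as $N\to\infty$, for the independent mask without a guard.

(c) $\overline{\mathcal E}=\underline{\mathcal E}$ for all but countably many $s$.

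The two theorems combine as follows.

**Corollary 3.** Let $s$ lie outside this countable set, and let $\delta>0$. For all sufficiently small $\epsilon$, and then all sufficiently large $m$, there is a turbo decoder whose asymptotic error exceeds neither of the following by more than $\delta$:

- the MMSE from the same data;
- the MMSE under the independent mask with the same density.

## IV. Examples and Comparison with Algorithmic Performance

### A. Gauss–Markov Prior

For a Gaussian source, $\mathcal G(\eta)=1/f$ and $i(\eta)=\frac12\int\log(1+\eta f)$. Identity (6) below gives $\Phi(0)=\frac12\int p\log(1+sf)$. This agrees with asymptotic diagonalization of the covariance by the DFT.

### B. Hidden Markov Prior

Let $X_u=\Upsilon_uG_u$, where $G$ is i.i.d. standard Gaussian. Let $\Upsilon$ be an independent stationary irreducible aperiodic chain on $\{0,1\}$ with mean $\kappa$. Take $p$ constant.

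If $p<\kappa$, any $pn$ linear measurements of $n$ entries leave an error per entry of at least $\kappa-p$, even when the support is known. Above this threshold the decoder is stable.

**Corollary 4.** If $p>\kappa$, then $\overline{\mathcal E}\le e^{3/(p-\kappa)}/(ps)$ for every $s>0$.

*Proof.* For a constant gain $c$, symmetry under individual sign changes makes $v_c$ constant in $\omega$. Integrating Lemma 5(c) along $\eta\wedge c$, and using $v_{\eta\wedge c}\ge v_c$, gives $i(\eta)\ge\int i(\eta(\omega))\,d\omega$. Constants $a=s\theta$ therefore suffice in (3).

Conditioning on the support shows that $0\le i(c)-\frac\kappa2\log(1+c)\le\log2$. Compare a minimizer $\theta$ at $t=0$ with the choice $p$. Since $D(p\|\theta)\ge p\log(p/\theta)-p$, we obtain
$$(p-\kappa)\log(p/\theta)\le 2\log2+p<3 .$$
Minimizers at $t$ accumulate at such $\theta$ as $t\uparrow0$. The bound $v_c\le1/c$ completes the proof. ∎

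For comparison, consider the position-independent recursion $\gamma\mapsto\mathcal G(H_0\gamma)$ of Section V. At $s=\infty$, its fixed points satisfy $\eta v_\eta=p$. It therefore stalls whenever $p<\sup_\eta\eta v_\eta$. This is the usual message-passing threshold, which is computed in [6] to lie above $\kappa$ for i.i.d. supports.

## V. Proofs of Main Results

### A. The Colored Channel

Fix a constant $\bar f\ge\sup f+1$. The following lemma is proved in Appendix A.

**Lemma 5.** Let $0\le\eta\le\eta'$ be bounded.

(a) $1/f=\mathcal G(0)\le\mathcal G(\eta)\le\mathcal G(\eta')$. If $X$ has an independent additive white Gaussian component of variance $\rho$, then $\mathcal G\le1/\rho$.

(b) If $\eta^\ell\uparrow\eta$, then $v_{\eta^\ell}\downarrow v_\eta$.

(c) The limit $i$ exists, and
$$i(\eta')-i(\eta)=\frac12\int_0^1d\theta\int(\eta'-\eta)\,v_{\eta+\theta(\eta'-\eta)} .$$
For continuous $\eta$, the circulant with eigenvalues $\eta(k/N)$ gives the same limit.

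(d) For any coupled random vectors $X,X'$ in $\mathbb R^n$,
$$|I_X(M)-I_{X'}(M)|\le\big(n\|M\|\,\mathbb E\|X-X'\|^2\big)^{1/2}.$$

Hence $i$ is $\bar f/2$-Lipschitz in $L^1$, and
$$i(\eta+h)-i(\eta)\text{ is nonincreasing in }\eta\text{ for every }h\ge0.\tag{5}$$

Write $D_s(a)=D(p\|a/s)$. For $0<a<sp$, concavity of the logarithm gives
$$D_s(a)=\max_{g>0}\big\{p\log(g+s)+(1-p)\log g-\log(g+a)\big\}.\tag{6}$$
The maximizer satisfies
$$a=H_0(g):=\frac{psg}{g+(1-p)s},\qquad D_s'(a)=-\frac pa+\frac{1-p}{s-a}=-\frac1{g+a}.\tag{7}$$
Define $H_t\gamma=t+H_0(\gamma+t)$.

Choose $a_0>0$ with $-D_s'\ge\bar f$ on $(0,a_0]$. Replacing $a$ by $a\vee a_0$ does not increase the expression in (3). For $t>-a_0$, therefore, $\Phi$ is an infimum of concave functions over the fixed domain $a_0\le a\le sp$, and so it is concave. Continuous $a$ suffice in this infimum.

Fix $t_0\in(0,a_0)$ with $t_0\le1/(2\bar f)$ and $H_0(1/(2\bar f))>2t_0$. In Sections V-B to V-D we assume $t\ge-t_0$. We also assume that $X$ has a white Gaussian component of variance $\rho\in(0,1]$. Section V-E removes this assumption.

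### B. The Linear Step

Let $\mathcal K$ be the complex $L^2$ space of the process $U$, and write its translation group as $e^{2\pi\mathrm i\xi P}$. Then $P1=0$. The spectrum of $P$ on $1^\perp$ is absolutely continuous, because centered cylinder functions are dense there and have exponentially decaying correlations.

Fix $\omega$, and let $\sigma$ be multiplication by $t+s\mathbf 1\{U(0)\le p(\omega)\}$. A *profile* is a Borel function $\gamma:\mathbb R\to[1/\bar f,1/\rho]$. Define its self-energy $\mathcal H_t\gamma$ by
$$K_\tau=\gamma(\tau+P)+\sigma,\qquad \langle1,K_\tau^{-1}1\rangle=\frac1{\gamma(\tau)+\mathcal H_t\gamma(\tau)}.\tag{8}$$

**Lemma 6.**

(a) $\mathcal H_t$ is order preserving and commutes with translations. On constants it equals $H_t$. Moreover, $\mathcal H_t\ge\mathcal H_{t-h}+h$ for $0\le h\le t+t_0$.

(b) If $\gamma_j\to\gamma$ locally in measure, then $\mathcal H_t\gamma_j(\tau)\to\mathcal H_t\gamma(\tau)$ for every $\tau$. In particular, $\mathcal H_t\gamma$ is continuous.

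(c) For every $h>0$ there is $L$, independent of $\omega$, with the following property. Changing a nonincreasing profile on $(-\infty,\tau-L)$ changes $\mathcal H_t\gamma(\tau)$ by at most $h$.

(d) If $\gamma\le\gamma'$, then
$$\int_{\mathbb R}\langle1,(\log K'_\tau-\log K_\tau)1\rangle\,d\tau\ \ge\ \int_{\mathbb R}\log\frac{\gamma'+\mathcal H_t\gamma'}{\gamma+\mathcal H_t\gamma'}\,d\tau .$$

*Proof.* The Schur complement formula gives
$$\mathcal H_t\gamma(\tau)=\min_{\phi\perp1}\Big\{\mathbb E\big[\sigma|1+\phi|^2\big]+\langle\phi,\gamma(\tau+P)\phi\rangle\Big\}.$$
This proves (a), since $\mathbb E|1+\phi|^2\ge1$ and the constant case follows directly from (8).

Let $Q$ be the projection onto $1^\perp$, and let $\tilde\sigma=Q\sigma1$. The minimum equals
$$\mathbb E\sigma-\big\langle\tilde\sigma,\big(\gamma(\tau+P)+Q\sigma Q\big)^{-1}\tilde\sigma\big\rangle ,$$
with the inverse taken on $1^\perp$. By absolute continuity, $\gamma_j(\tau+P)$ converges strongly on that space. The inverses are uniformly bounded, so they also converge strongly. This proves (b), even if $p(\omega)$ varies along a convergent sequence.

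If (c) failed, we could translate the counterexamples to $\tau=0$ and apply Helly's selection theorem. The original and changed profiles would have the same limit, contradicting (b).

For (d), the operator families $b(\tau+P)$ and the bounded functions of $U$ generate the crossed product associated with the stationary flow. The functional $\operatorname{Tr}A=\int\langle1,A_\tau1\rangle\,d\tau$ is its canonical normal semifinite trace [22, Ch. X]. In particular, $\operatorname{Tr}A^*A=\operatorname{Tr}AA^*$.

Put $\Delta=K'-K\ge0$ and $K^\theta=K+\theta\Delta$. Then
$$\begin{aligned}\operatorname{Tr}(\log K'-\log K)&=\int_0^1\!\!\int_0^\infty\operatorname{Tr}\big[(K^\theta+z)^{-1}\Delta(K^\theta+z)^{-1}\big]\,dz\,d\theta\\&=\int_0^1\operatorname{Tr}\big[\Delta^{1/2}(K^\theta)^{-1}\Delta^{1/2}\big]\,d\theta .\end{aligned}$$
The last trace equals $\int(\gamma'-\gamma)/(\gamma^\theta+\mathcal H_t\gamma^\theta)\,d\tau$, where $\gamma^\theta=\gamma+\theta(\gamma'-\gamma)$. Use $\mathcal H_t\gamma^\theta\le\mathcal H_t\gamma'$ and integrate in $\theta$. ∎

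### C. State Evolution

From now on, profiles depend on $(\tau,\omega)$. The map $\mathcal H_t$ acts at each fixed $\omega$, and $\mathcal G$ acts at each fixed $\tau$.

Put $\tau=mx$, and extend the guard and data regions with period $m$. On the guard set $\gamma^\ell=1/\rho$ for all $\ell$. On the data region set $\gamma^0=1/f$, and iterate
$$\eta^\ell=\mathcal H_t\gamma^\ell\ \text{ everywhere},\qquad\gamma^{\ell+1}=\mathcal G(\eta^\ell)\ \text{ on the data region}.\tag{9}$$

**Theorem 7.** Let $M=tI+s\Pi$ with $t\ge0$. For every $\ell$ and $\delta>0$, some turbo decoder satisfies
$$\limsup_{N\to\infty}\frac1n\mathbb E\|\hat{\mathbf X}-\mathbf X\|^2\le\int_0^{1-\epsilon}dx\int v_{\eta^\ell(mx,\cdot)}+\delta .$$

The proof is in Appendix B.

### D. Threshold Saturation

For $\gamma$ depending only on $\omega$, put $\eta=H_t\gamma$. Let $\Psi(\gamma)$ be the expression in (3) at $a=\eta-t$. By (6),
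$$2\Psi(\gamma)=2i(\eta)+\int\mathbb E\log(\gamma+\sigma)-\int\log(\gamma+\eta).\tag{10}$$

**Lemma 8.** For every $\delta>0$ there is $\gamma^\circ(\omega)\in[1/\bar f,1/\rho]$ with $\mathcal G(H_t\gamma^\circ)\le\gamma^\circ$ and $\Psi(\gamma^\circ)\le\Phi(t)+\delta$.

*Proof.* Start from a $\delta$-minimizer of (3), allowing $\gamma=\infty$ where $a=sp$. By Lemma 5(c) and (7), the gradient of $2\Psi$ with respect to $\eta$, along a monotone segment, is
$$\frac1{\mathcal G(\eta)+\eta}-\frac1{\gamma+\eta}.$$
Since $\mathcal G\le1/\rho$, replacing $\gamma$ by $\gamma\wedge\rho^{-1}$ does not increase $\Psi$. Since $\mathcal G$ is monotone, neither does replacing $\gamma$ by $\gamma\vee\mathcal G(H_t\gamma)$. Repeat the second operation and pass to the increasing limit, using Lemma 5(b). ∎

Now run the recursion on a half-line. Set $\tilde\gamma^\ell=\gamma^\circ$ for $\tau<0$, and $\tilde\eta^\ell=\mathcal H_t\tilde\gamma^\ell$ everywhere. For $\tau\ge0$, set $\tilde\gamma^0=1/f$ and $\tilde\gamma^{\ell+1}=\mathcal G(\tilde\eta^\ell)$.

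By induction, these profiles increase with $\ell$ and are nonincreasing in $\tau$, and $\tilde\gamma^\ell\le\gamma^\circ$. We choose versions that are monotone in $\tau$ for almost every $\omega$.

**Lemma 9.** If $h>0$ and $t-h\ge-t_0$, then for every $\tau$,
$$\lim_{\ell\to\infty}\int v_{\tilde\eta^\ell(\tau,\cdot)}\le\frac{2\,[\Phi(t)-\Phi(t-h)+\delta]}{h}.$$

*Proof.* Let $(\gamma,\eta)$ be the limit of the profiles. Lemmas 5(b) and 6(b) give $\eta=\mathcal H_t\gamma$ and $\mathcal G(\eta)\le\gamma$. For $\tau<0$, the last inequality follows from $\eta\le H_t\gamma^\circ$ and Lemma 8.

Let $\gamma_+$ be the limit of $\gamma$ as $\tau\to+\infty$. By Lemma 6(b), $\eta$ tends to $H_t\gamma^\circ$ on the left and to $\eta_+=H_t\gamma_+$ on the right. We claim that
$$\Psi(\gamma_+)\le\Psi(\gamma^\circ).\tag{11}$$

For $b>0$, put $\gamma'=\gamma(\cdot-b)\ge\gamma$ and $\eta'=\eta(\cdot-b)\ge\eta$. Every bounded function $F$ with limits at $\pm\infty$ satisfies
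$$\int_{\mathbb R}[F(\tau-b)-F(\tau)]\,d\tau=b\,[F(-\infty)-F(+\infty)].$$
Apply this to
$$F(\tau)=2i(\eta(\tau,\cdot))+\int\langle1,(\log K_\tau)1\rangle-\int\log(\gamma+\eta).$$
By (10) and strong convergence of $K_\tau$, its limits are $2\Psi(\gamma^\circ)$ and $2\Psi(\gamma_+)$.

Between $\eta$ and $\eta'$ we have $\mathcal G\le\gamma'$. Lemma 5(c) therefore gives, for almost every $\tau$,
$$2i(\eta')-2i(\eta)\ge\int\log\frac{\gamma'+\eta'}{\gamma'+\eta}.$$
Together with Lemma 6(d), this yields
$$\begin{aligned}2b\,[\Psi(\gamma^\circ)-\Psi(\gamma_+)]&\ge\iint\log\frac{(\gamma'+\eta')(\gamma+\eta)}{(\gamma'+\eta)(\gamma+\eta')}\,d\tau\,d\omega\\&\ge-\bar f^{\,2}\iint(\gamma'-\gamma)(\eta'-\eta)\,d\tau\,d\omega\\&\ge-\frac{\bar f^{\,2}b}\rho\int\sup_\tau(\eta'-\eta)\,d\omega .\end{aligned}$$
For each $\omega$, the function $\eta(\cdot,\omega)$ is bounded and monotone, and it is continuous by Lemma 6(b). It is thus uniformly continuous. Divide by $b$ and let $b\to0$ to obtain (11).

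Finally, $a=\eta_+-t>2t_0$ is admissible in (3) at $t-h$. Hence
$$\Phi(t-h)\le\Psi(\gamma_+)-[i(\eta_+)-i(\eta_+-h)]\le\Phi(t)+\delta-\frac h2\int v_{\eta_+}.$$
Since $\eta\ge\eta_+$, Lemma 5(b) completes the proof. ∎

### E. Proof of Theorem 1

We prove the bound $2\Phi'(t-)+\delta$ for $M=tI+s\Pi$ and every $t\ge0$.

The decoder draws a white Gaussian dither of variance $\rho$ on the data region and adds its measurements to $\mathbf Y$. It then estimates the dithered signal. This changes the root mean square error by at most $\sqrt\rho$. By Lemma 5(d), the free energy $\Phi_\rho$ of the dithered source tends to $\Phi$ as $\rho\to0$.

Fix $0<h<t_0/2$. Construct the half-line recursion at parameter $t-h$, with tolerance $h^2$ in Lemma 8. Let $L$ be given by Lemma 6(c) for this parameter and tolerance $h$, and assume $\epsilon m\ge L$. We show that the periodic recursion (9) satisfies
$$\gamma^\ell\ge\tilde\gamma^\ell\ \text{ on }[-L,\infty),\qquad\eta^\ell\ge\tilde\eta^\ell\ \text{ on }[0,\infty).$$
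The first inequality holds at $\ell=0$. It implies the second, because for $\tau\ge0$,
$$\eta^\ell\ge\mathcal H_{t-h}\gamma^\ell+h\ge\mathcal H_{t-h}\tilde\gamma^\ell .$$
The second implies the first at $\ell+1$. On the data region this follows from monotonicity of $\mathcal G$, and on the guard from $\gamma^\circ\le1/\rho$.

Take $\ell$ large in Theorem 7 and apply Lemma 9. The asymptotic error for the dithered signal can then be made at most
$$\frac{2\,[\Phi_\rho(t-h)-\Phi_\rho(t-2h)]}h+3h .$$
Choosing $h$ small, and then $\rho$ small, proves the bound. ∎

### F. Proof of Theorem 2

Let $I^{\rm ind}(t)$ and $I^{\rm Mar}(t)$ be the mutual informations per site for $M=tI+s\Pi$. The first uses the independent mask without a guard. The second uses the Markov mask with its guard.

*Upper bound.* Fix a continuous $a$ with $a_0\le a\le sp$. Replace the random gains of the independent mask by $t+a(k/N)$, one pair $\{k,-k\}$ at a time.

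At a given step, let $\mu(z)$ be the MMSE of the $k$th Fourier coefficient when its own gain is $t+z$, averaged over the other gains. Linear estimation of the residual from an additional observation shows that $1/\mu(z)-z$ is nondecreasing. This is the single-crossing property [23].

Put $g=1/\mu(a)-a>0$. By the I-MMSE relation [24], the information lost at this step is $\frac12|\{k,-k\}|$ times
$$p\int_a^s\mu\,dz-(1-p)\int_0^a\mu\,dz\le p\log\frac{g+s}{g+a}-(1-p)\log\frac{g+a}g\le D_s(a).$$
If $\mu(a)=0$, the final bound is immediate. Summing over the pairs and using Lemma 5(c) gives
$$\limsup_N I^{\rm ind}(t)\le\Phi(t).\tag{12}$$

*Comparison of masks.* The observations at different pairs are independent given the signal. Their information is therefore a submodular function of the sampled set.

Among random sets with given inclusion probabilities $p_k$, the nested set $\{k:U\le p_k\}$ with $U$ uniform minimizes the expectation of every submodular function [25]. Condition on the Poisson points and apply this fact to one run at a time. Accounting for the guard by Lemma 5(d), we get
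$$\limsup_N\,[I^{\rm Mar}(t)-I^{\rm ind}(t)]\le\sqrt{(s+t)\bar f\epsilon}.\tag{13}$$

*Lower bound.* Fix $T>t$. Section V-E bounds the MMSE at every parameter in $[t,T]$. The I-MMSE relation and the reverse Fatou lemma then give
$$\limsup_m\limsup_N\,[I^{\rm Mar}(T)-I^{\rm Mar}(t)]\le\Phi(T)-\Phi(t).$$
We also have
$$\liminf_NI^{\rm Mar}(T)\ge i(T)-\sqrt{T\bar f\epsilon},\qquad \Phi(T)\le i(T+sp)\le i(T)+\frac s{2T}.$$
Let $\epsilon\to0$ and then $T\to\infty$. With (12) and (13), this shows that both informations tend to $\Phi(t)$ for every $t\ge0$.

By concavity, the MMSE at $t=0$ is at least $2[I(t)-I(0)]/t$. Taking the limits and then $t\downarrow0$ proves (a) and (b).

*The exceptional set.* Fix $s<s'$ and a small $h>0$. Take $a\in[a_0,sp]$ and $b\in[a_0,s'p]$, with $a_0$ valid for both noise levels. Put $a'=a\wedge(b-h)$ and $b'=b\vee(a+h)$. By (5),
$$i(a')+i(b')\le i(a+h)+i(b-h).$$
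For small $h$, (7) gives $D_{s'}'(z+h)\le D_s'(z)$ on $[a_0/2,sp]$. Integrating from $b-h$ to $a$ where $b-h<a$, we find
$$D_s(a')+D_{s'}(b')\le D_s(a)+D_{s'}(b).$$
Taking infima yields $\Phi_s(0)+\Phi_{s'}(0)\le\Phi_s(h)+\Phi_{s'}(-h)$. Thus $\overline{\mathcal E}(s')\le\underline{\mathcal E}(s)$. The intervals $(\underline{\mathcal E}(s),\overline{\mathcal E}(s))$ are therefore disjoint, which proves (c). ∎

## Appendix A: Proof of Lemma 5

Independent observations with gains $\eta$ and $h$ are equivalent to one observation with gain $\eta+h$. The error of any stationary estimator is the sum of the optimal error and an orthogonal field. Hence $v_\eta$ is the pointwise smallest error spectrum.

(a) Estimate the residual at gain $\eta$ by a Wiener filter from an additional observation with gain $\eta'-\eta$. This gives $1/v_{\eta'}\ge1/v_\eta+\eta'-\eta$. Revealing all of $X$ except its white component gives $v_\eta\ge1/(\rho^{-1}+\eta)$.

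(b) Apply martingale convergence to independent observations with gains $\eta^{\ell+1}-\eta^\ell$.

(c) The gradient of $I_X(M)$ is half the error covariance [26], which is at most $\bar fI$. Thus $I_X$ is $\bar f/2$-Lipschitz in trace norm.

Let $j_N(\theta)$ be the information in independent observations with gains $\eta$ and $\theta h$, both restricted to a box of side $N$. The commutator of a bounded filter with restriction to the box has squared Frobenius norm $o(n)$. The gain operator of these observations therefore differs from $T_N(\eta+\theta h)$ by $o(n)$ in trace norm.

By the I-MMSE relation, $2j_N'(\theta)$ is the total MMSE of $\sqrt h\star X$ over the box. Martingale convergence at sites far from the boundary gives $2j_N'(\theta)/n\to\int hv_{\eta+\theta h}$. Integrating in $\theta$ proves existence of $i$, by taking $\eta=0$, and then proves the formula. For a continuous symbol, the circulant and Toeplitz matrices differ by $o(n)$ in trace norm.

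(d) Differential entropy satisfies $\mathsf h(\nu)-\mathsf h(\mu)\le W_2(\mu,\nu)\sqrt{\mathsf J(\mu)}$, where $\mathsf J$ is Fisher information [27]. Both output laws have a standard Gaussian component, so $\mathsf J\le n$. ∎

## Appendix B: Proof of Theorem 7

For random vectors write $\|y\|_*^2=\limsup_Nn^{-1}\mathbb E\|y\|^2$. Constants $c$ do not depend on $N$.

Call a sequence of random $n\times n$ matrices *flat* if their operator norms have a deterministic bound and
$$\frac1n\sum_u\mathbb E\max_{u'}|A_{uu'}|^2\to0 .$$
Given the norm bound, this is equivalent to $n^{-1}\sum_{u,u'}\mathbb E|A_{uu'}|^4\to0$.

### A. Products of Flat Matrices

**Lemma 10.** Let $B^1,\dots,B^k$ be deterministic and flat, and let $\xi$ be a standard Gaussian vector. Let $D^j=\operatorname{diag}(d^j(\xi))$. Assume that each $d^j$ is a $C^1$ map into $\mathbb R^n$ with uniformly bounded entries and Lipschitz constant, and that $\|\mathbb Ed^j\|^2=o(n)$. Then
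$$w=B^1D^1B^2\cdots D^{k-1}B^k$$
is flat.

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Write $w=L^jD^jR^j$. The factors $L^j$ are flat by induction. The Lipschitz bound gives
$$\|\nabla w_{uu'}\|^2\le c\sum_j\sum_a(L^j_{ua})^2(R^j_{au'})^2 .$$
The right side is at most $c\sum_j\max_a(L^j_{ua})^2$, and its sum over $u'$ is bounded. The Gaussian $L^4$ Poincaré inequality shows that $w-\mathbb Ew$ is flat.

For the mean, write $w=B^1D^1R$. Then $\mathbb Ew=B^1(\mathbb ED^1\,\mathbb ER+Z)$, where $Z_{au'}=\operatorname{Cov}(d^1_a,R_{au'})$. The first term has squared Frobenius norm $o(n)$.

For $j\ge2$, write $R=\tilde L^jD^jR^j$. Let $\xi^\theta$ be a copy of $\xi$ with correlation $\theta$, and put $A^{j,\theta}=\nabla d^1(\xi^\theta)\,\nabla d^j(\xi)^T$. The Gaussian covariance identity gives
$$Z=\sum_{j\ge2}\int_0^1\mathbb E\big[(A^{j,\theta}\odot\tilde L^j)R^j\big]\,d\theta ,$$
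where $\odot$ is the entrywise product. The matrices $A^{j,\theta}$ have bounded norm, and $\tilde L^j$ is flat. Hence
$$\|Z\|_F^2\le c\sum_{j,a}\mathbb E\max_b(\tilde L^j_{ab})^2=o(n).\qquad∎$$

### B. The Operators of the Mask

Let $\mathbf U$ be the Fourier multiplier $U(|k_1|/m)$. Fix integers $j_1,\dots,j_r$. By exponential mixing of $U$, the sums
$$\frac1N\sum_{k_1}\Big(\prod_lU\big(|k_1+j_l|/m\big)-\mathbb E\prod_lU(j_l/m)\Big)e^{2\pi\mathrm ik_1u_1/N}\tag{14}$$
have fourth moment $O(N^{-2})$, uniformly in $u_1$. Here reversibility handles negative $k_1$. Their maximum over $u_1$ thus tends to zero in probability.

Every subsequence has a further subsequence along which this holds almost surely for all tuples. Decoder errors are bounded uniformly over masks. We may therefore fix a deterministic sequence of masks along which all these maxima vanish.

Let $\mathcal D$ consist of the finite sums $\sum_jb_j(x)T^j$, where $T^j$ is a cyclic shift and $b_j$ is real and continuous. Identify such a matrix with its symbol $b(x,\omega)=\sum_jb_j(x)e^{2\pi\mathrm ij\cdot\omega}$. Products and transposes correspond to products and conjugates, up to $o(1)$ in operator norm. Consequently the norm of $b$ is asymptotically at most $\sup|b|$.

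Let $\mathcal A$ consist of the polynomials in $\mathcal D$ and $\mathbf U$. For $A\in\mathcal A$, form an operator $A_{x,\omega}$ on $\mathcal K$ by substituting $b(x+P/m,\omega)$ for $b$ and $U(0)$ for $\mathbf U$. Put
$$\mathcal S(A)(x,\omega)=\langle1,A_{x,\omega}1\rangle\in\mathcal D .$$
This map is linear over $\mathcal D$ on both sides, and
$$A-\mathcal S(A)\text{ is flat}.\tag{15}$$
To check (15), approximate the coefficients uniformly by trigonometric polynomials. Multiplication by $e^{2\pi\mathrm ix}$ shifts $k_1$ by one. Each monomial is then, up to $o(1)$, a shift times a modulation times a multiplier of the form appearing in (14). The map $\mathcal S$ replaces that multiplier by its mean, and the remaining entries are bounded by (14).

By (15), $\iint\mathcal S(A)\,dx\,d\omega=\lim n^{-1}\operatorname{tr}A$, so this functional is a trace. Both $\mathcal S$ and the trace extend to bounded strong limits of the families $A_{x,\omega}$. Bounded convergence in measure of symbols implies such strong convergence, by Fubini's theorem.

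### C. Gaussian Limits

Let $G$ be an i.i.d. standard Gaussian field with finitely many components, independent of $\mathbf W$. A *local function* is a finite sum of terms $b(x)\psi(G_J,z_J)$. Here $b$ is continuous, and $\psi$ is smooth with bounded first and second derivatives.

A *chain* starts from $z^0=0$ and $\nu^0=0$. At stage $\ell$, let $\mathbb E_x$ refer to the following law on $\mathbb Z^d$: the field $z$ is centered, stationary and Gaussian with spectrum $\nu^\ell(x,\cdot)$, and is independent of $G$. Choose a local function $\phi$ with
$$\mathbb E_x\phi=0,\qquad\mathbb E_x\,\partial\phi/\partial z_j=0\quad\text{for all }x,j.\tag{16}$$
Put $e^\ell_u=\phi(x,G_{u+J},z^\ell_{u+J})$. Let $\mu^\ell\in\mathcal D$ be the spectrum of this field under $\mathbb E_x$. Then choose $B,B'\in\mathcal A$ with $\mathcal S(B)=0$, and set
$$z^{\ell+1}=Be^\ell+B'\mathbf W,\qquad\nu^{\ell+1}=\mathcal S(B\mu^\ell B^T+B'B'^T).\tag{17}$$

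**Lemma 11.** For every chain, finite window $J$ and continuous $\psi$ of at most quadratic growth,
$$\frac1n\sum_u\big|\mathbb E\psi(G_{u+J},z^\ell_{u+J})-\mathbb E_x\psi(G_J,z_J)\big|\to0 .$$
Moreover, $\|\mathbb Ez^\ell\|^2+\|\mathbb Ee^\ell\|^2=o(n)$.

*Proof.* All the fields are Lipschitz maps of $(G,\mathbf W)$, with constants independent of $N$. Their centered entries therefore have uniformly Gaussian tails. Assume the lemma through stage $\ell$, and put $z'=z^{\ell+1}$. Then $\|\mathbb Ez'\|^2=o(n)$.

*Gaussianity.* For $j\le\ell$, let $w^j=\partial z'/\partial e^j$. This is an alternating product of the flat matrices $B$ and the banded Jacobians $\partial e/\partial z$.

Split each Jacobian into diagonal matrices times shifts, and absorb the shifts into the flat factors. By (16) and induction, the mean of each diagonal has squared norm $o(n)$. Lemma 10 shows that $w^j$ is flat.

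By the chain rule, $\nabla^2z'_u$ is a finite sum of terms $F^TAF$. In each term, $F$ is a Jacobian of bounded norm, and $A$ is banded with entries bounded by $c\max_a|w^j_{ua}|$. Thus
$$\frac1n\sum_u\mathbb E\|\nabla^2z_u'\|_{\rm op}^4\to0 .$$
The same holds for $z^\ell$.

We use the second-order Poincaré inequality [28, Thm. 2.2]. For a smooth function $\zeta$ of a standard Gaussian vector, its total variation distance to the normal law with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E\|\nabla\zeta\|^4)^{1/4}(\mathbb E\|\nabla^2\zeta\|_{\rm op}^4)^{1/4}/\operatorname{Var}\zeta .$$
Apply it to linear combinations of entries of $(G,z^\ell,z')$ in a fixed window. Combinations with vanishing variance need no argument. These fields are therefore asymptotically jointly Gaussian around all but $o(n)$ sites.

Also, $\operatorname{Cov}(z',G)=\mathbb E\,\partial z'/\partial G$ is flat, since $\partial z'/\partial G$ is a sum of the $w^j$ times banded matrices. So $z'$ is independent of $G$ in every local limit.

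*Covariance.* The preceding argument applies to $Ae^\ell+A'\mathbf W$ for all $A,A'\in\mathcal A$ with $\mathcal S(A)=0$. Gaussian integration by parts in the local limits, together with (16), gives
$$\frac1n\mathbb E\langle e^\ell,Ae^\ell+A'\mathbf W\rangle\to0 .$$
Subtracting $\mathcal S(A)$ from a general $A\in\mathcal A$, we conclude that $n^{-1}\mathbb E\langle e^\ell,Ae^\ell\rangle\to\iint\mathcal S(A)\mu^\ell$. The trace property now gives
$$\frac1n\mathbb E\langle z',bz'\rangle\to\iint b\,\nu^{\ell+1}\qquad(b\in\mathcal D).$$
This identifies the local covariances weakly, as functions of $x$.

They also converge in $L^1$. Translating sites by $\delta N$ along the first axis leaves $\mathbf U$ and the law of $(G,\mathbf W)$ unchanged, and translates the continuous coefficients by $\delta$. It therefore changes the local covariances by an amount in $L^1$ that vanishes with $\delta$, uniformly in $N$. Along the other axes they are exactly invariant. This gives the required compactness.

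The stated limit follows, and (16) then gives the bound on $\mathbb Ee^{\ell+1}$. ∎

### D. Construction of the Decoder

Regard the profiles in (9) as functions of $(x,\omega)$. They are bounded above and away from zero. We prove the following statements by induction. Each is asserted for every $\delta>0$, with a decoder and a chain that depend on $\delta$.

- $(Q_\ell)$: a decoder iterate $q$ and a chain field $e$, with spectrum $\mu$, satisfy $\|q-\mathbf X-e\|_*\le\delta$ and $\|\mu-1/\gamma^\ell\|_{L^1}\le\delta$.
- $(R_\ell)$: a decoder iterate $r$ and a chain field $z$, with spectrum $\nu$, satisfy $\|r-\mathbf X-z\|_*\le\delta$ and $\|\nu-1/\eta^\ell\|_{L^1}\le\delta$.

By Assumption 1, $X_0$ is an $L^2$ limit of centered smooth bounded functions of finitely many entries of $G$. We include $G'$ among the components of $G$. Taking $\chi$ close to $\sqrt\rho$ times the indicator of the guard proves $(Q_0)$.

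*From $(Q_\ell)$ to $(R_\ell)$.* We first compute with the limiting operators. Put
$$\Gamma=\gamma,\quad M=\sigma,\quad C=(\Gamma+M)^{-1},\quad\Lambda=\frac{\gamma+\eta}\eta .$$
The linear step in (4) has error $B(q-\mathbf X)+B'\mathbf W$, where $B=I-\Lambda CM$ and $B'=\Lambda CM^{1/2}$. By (8), $\mathcal S(C)=1/(\gamma+\eta)$. Since $CM=I-C\Gamma$, we get $\mathcal S(B)=0$.

With $A=\Gamma^{-1}-C$, we have $\mathcal S(A)=1/(\gamma\Lambda)$. Hence
$$\mathcal S(B\Gamma^{-1}B^*+B'B'^*)=\mathcal S(\Gamma^{-1}-\Lambda A-A\Lambda+\Lambda A\Lambda)=\frac{\Lambda-1}\gamma=\frac1\eta .\tag{18}$$

Now choose $q$ and $e$ from $(Q_\ell)$ with high accuracy. Approximate $\Gamma$ and $\Lambda$ in measure by symbols in $\mathcal D$ with the same bounds, and approximate $C$ by a Neumann polynomial. This defines the decoder's linear step. Its operator norms are bounded independently of the accuracy.

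To define $z$, also approximate $M^{1/2}$ boundedly by a polynomial in $\mathbf U$ and the shifts. Then subtract $\mathcal S(B)$ from the resulting $B$.

As these approximations improve, the limiting operators converge strongly to the ideal ones. The subtracted symbol thus tends to zero, and the decoder's operators and the chain's operators become close in normalized Frobenius norm. The fixed field $e$ has $\|\mathbb Ee\|^2=o(n)$, and its covariance operator is bounded by the Gaussian Poincaré inequality. So $\|r-\mathbf X-z\|_*$ can be made arbitrarily small.

The spectrum $\nu$ is close to $1/\eta$ by (17), (18) and the trace inequality $\|\mathcal S(BbB^*)\|_{L^1}\le\|B\|^2\|b\|_{L^1}$ for real symbols $b$.

*From $(R_\ell)$ to $(Q_{\ell+1})$.* At a position in the data region, let $R=X+Z$, where $Z$ is independent Gaussian noise with spectrum $1/\eta$. With $\gamma=\mathcal G(\eta)$, put
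$$\hat X=\mathbb E[X|R],\qquad E=\hat X+\frac\eta\gamma\star(\hat X-R)-X .$$
By orthogonality, the spectrum of $\hat X-X$ and its cross-spectrum with $Z$ both equal $v_\eta=1/(\gamma+\eta)$. It follows that $E$ is centered, is uncorrelated with $Z$, and has spectrum $1/\gamma$. On the guard take $E=\sqrt\rho\,G'$, which has the same properties with $\gamma=1/\rho$.

On the data region, $E_0+X_0$ is a function of $(x,R)$. Approximate it in $L^2$ by a bounded local function $g(x,R_J)$ supported in that region. This function and $\chi$ define the decoder's local step.

With $g$ fixed, choose $r$ and $z$ from $(R_\ell)$, and a local approximation of $X$, with errors small compared with the inverse Lipschitz constant of $g$. Then $q-\mathbf X$ is close in $\|\cdot\|_*$ to the field of a local function $\phi_0$. Realize $Z$ and the limit of $z$ by filtering the same white noise. In this coupling, $\phi_0$ is close to $E_0$ in $L^2$.

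Set
$$\phi=\phi_0-\mathbb E_x\phi_0-\sum_j\mathbb E_x[\partial\phi_0/\partial z_j]\,z_j .$$
This function satisfies (16). By Gaussian integration by parts, the subtracted terms are the orthogonal projection of $\phi_0$ onto the constants and the linear span of $z$. The projection is small, because $E_0$ is orthogonal to that space. So $\phi$ is close to $E_0$ in $L^2$, and their spectra are close in $L^1$. This proves $(Q_{\ell+1})$.

At the last iteration, use $(R_\ell)$ in the same way, with $\chi=0$ and with $g$ approximating $\hat X_0$. The resulting error is arbitrarily close to $\int_0^{1-\epsilon}dx\int v_{\eta^\ell(mx,\cdot)}$. ∎
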